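\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Continuous conditional strategies:\\ a folk theorem for rich quasiconcave games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With four or more players, conditional strategies support every action profile, because a deviator can be threatened with commitments that have no fixed point. We study continuous conditional strategies, for which this threat is unavailable. We characterize the outcomes that can be supported up to an arbitrarily small gain from deviating, whichever fixed point follows a deviation. The characterization holds for quasiconcave games that satisfy a richness condition, which include the mixed extension of every finite game in which four players have at least five actions each. Individual rationality is replaced by a condition on the connected components of the players' lower contour sets. The characterization fails with three players. Without quasiconcavity, we prove that Pareto optimal approximate equilibria exist in continuous games with interval action sets and at least six players.
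\end{abstract}

\section{Introduction}\label{sec:intro}

A conditional strategy names an action for every action profile of the other players. \citet{BI} let all players commit to such strategies at once, and take a fixed point of the commitments as the outcome. To see what can go wrong, suppose that four neighbours are asked to pay for a road, and that the first two make these announcements:
\begin{itemize}
\item Player 1: ``If player 3 does not pay, I do \textit{the same} as player 2.''
\item Player 2: ``If player 3 does not pay, I do \textit{the opposite} of player 1.''
\end{itemize}
No outcome in which player 3 refuses to pay is consistent with both sentences. If such a disagreement yields the worst payoff, then player 3 pays, even if players 1 and 2 have no influence on her utility. With four or more players, threats of this kind support every action profile (\citealp[Section 4]{BI}; \citealp[Theorem 3.3]{GH}). The deterrence comes from the modeller's convention about disagreements. This leaves open what conditional commitments can achieve by themselves.

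We address this question by taking action sets to be convex and conditional strategies to be continuous. In a finite game, this means that a player conditions her mixed action on the mixed actions of the others. By Brouwer's theorem, every profile of commitments can then be carried out. The two announcements above, read as statements about probabilities, are both honoured when each speaker pays with probability one half. We call an equilibrium \textit{robust} if a deviator gains at none of the fixed points that follow her deviation.

One might expect a folk theorem with minmax payoffs as thresholds. This is false: a Pareto optimal profile that gives everyone more than her minmax payoff may be impossible to support, even approximately. The reason is that the set of profiles at which a player receives less than a given payoff may be disconnected. We call a component of this set a \textit{trap} if it contains no profile at which her best reply is also below that payoff. The fixed points inside a trap must have total index zero, while all fixed points together have index one.

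Our main result, Theorem~\ref{thm:folk}, shows that this is the only obstruction in quasiconcave games that are rich enough. It is enough that four players have at least five pure actions each, or that there are at least sixteen players. Any game with four or more players becomes rich if four of them can attach payoff-irrelevant labels to their actions. The theorem gives a necessary and sufficient condition for a profile to be an $\varepsilon$-equilibrium outcome for every $\varepsilon>0$. A strict form of the condition gives an exact equilibrium.

Theorem~\ref{thm:unique} treats, for the same games, equilibria with a single fixed point. A profile can be approximately supported in this way if and only if, for each player, it is connected to a profile at which she plays a best reply through profiles that pay her no more. In rich quasiconcave Cournot and public good games this reduces to individual rationality. Both theorems fail with three players, however many actions they have. We do not characterize three-person games, or games with more players that are not rich.

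Theorem~\ref{thm:general} drops quasiconcavity, so that a pure Nash equilibrium need not exist. If action sets are intervals, payoffs are continuous and there are at least six players, some Pareto optimal profile can still be approximately supported. With two players, approximate equilibria may not exist at all.

\subsection{A brief literature review}\label{sec:literature}

Conditional commitment goes back to \citet{Schelling} and \citet{Howard}. The closest papers are \citet{BI} and \citet{GH}. Both prove existence in finite games and a folk theorem for two players. \citet{BI} also prove two-person existence when disagreement payoffs are averages. \citet{GH} respond to the abundance of equilibria with a refinement based on safe play, and study monotone reactions in investment games. Our equilibrium concept is their reaction-function equilibrium, applied to continuous functions.

The folk theorems of \citet{Tennenholtz} and \citet{Kalai} let a commitment depend on the program or device chosen by the others, so a deviator is identified by inspection. The programs of \citet{Oesterheld} and \citet{Cooper} respond to simulated behaviour. The latter paper proves a folk theorem with shared randomness and shows that Tennenholtz's folk theorem fails for such programs without it. There, circularity is resolved by a recursion that halts. We resolve it by a fixed point theorem, as do \citet{Fallenstein}, and we make no claim about computation. Continuous reactions to \textit{past} actions in repeated games are studied by \citet{FS}.

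Our proofs borrow several ideas. Four players can replace a mediator by communication in \citet{Forges} and \citet{Barany}. Discarding extreme reports to withstand a faulty participant comes from approximate agreement \citep{Dolev}, which \citet{Nowak} study on trees. Removing fixed points of total index zero goes back to Hopf and to \citet{ONeill}, and is used in game theory by \citet{GW}. The first step in the proof of Theorem~\ref{thm:general} is in the spirit of the Hex theorem \citep{Gale}. The difficulty specific to our setting is that there are no rounds of communication, and no player can condition on her own action.

Section~\ref{sec:definition} sets out the model and Section~\ref{sec:lemmas} proves three lemmas. Section~\ref{sec:results} contains the two characterizations. Section~\ref{sec:examples} gives counterexamples, and Section~\ref{sec:general} treats payoffs that are not quasiconcave.

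\section{Definition of continuous conditional strategies}\label{sec:definition}

Let $G=(X_i,u_i)_{i\in N}$ be a game with $N=\{1,\dots,n\}$. Each $X_i\subset\mathbb R^{d_i}$, $d_i\ge1$, is compact and convex with nonempty interior, and each $u_i$ is continuous on $X=\prod_iX_i$. The game is \textit{quasiconcave} if each $u_i$ is quasiconcave in $x_i$. We identify a finite game with its mixed extension, which is quasiconcave with $X_i=\Delta A_i$ and $d_i=|A_i|-1$. We write $|x_i|$ for the Euclidean norm, and use the maximum over players as the norm of a profile. Open subsets of $X$ are relatively open, so their components are open and path connected.

A \textit{conditional strategy} of player $i$ is a continuous function $s_i:X_{-i}\to X_i$. A profile $s$ of conditional strategies is a continuous map $X\to X$, and so has a fixed point.

\begin{definition}
Let $\varepsilon\ge0$. A profile $s$ is a robust conditional $\varepsilon$-equilibrium with outcome $\bar x$ if $s(\bar x)=\bar x$ and
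\[
u_i(x)\le u_i(\bar x)+\varepsilon
\]
for every $i$, every conditional strategy $s_i'$ and every fixed point $x$ of $(s_i',s_{-i})$. The profile $\bar x$ is supportable if such an $s$ exists for $\varepsilon=0$, and approximately supportable if one exists for every $\varepsilon>0$. We add ``with a unique fixed point'' if $s$ can be chosen to have no fixed point other than $\bar x$.
\end{definition}

When $\varepsilon=0$, taking $s_i'=s_i$ shows that $\bar x$ weakly Pareto dominates all other fixed points. Thus $s$ is an agreement in the sense of \citet{BI}. It is a conditional strategy equilibrium for every disagreement payoff that is at most the player's payoff at her best fixed point. This covers the worst payoff and every average over fixed points.

For a continuous map $g:X\to X$, let
\[
K_i(g)=\{x\in X: x_j=g_j(x)\text{ for all }j\ne i\}.
\]
Every fixed point of $(s_i',s_{-i})$ lies in $K_i(s)$, and every point of $K_i(s)$ is a fixed point for some constant $s_i'$. So the equilibrium inequality says that $u_i\le u_i(\bar x)+\varepsilon$ on $K_i(s)$.

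\begin{remark}\label{rem:stable}
If $K_i(g)$ lies in an open set $O$, then so does $K_i(g')$ for all $g'$ uniformly close to $g$. Indeed, $|x_{-i}-g_{-i}(x)|$ is bounded away from zero on the compact set $X\setminus O$.
\end{remark}

Given $v\in\mathbb R^n$, define the open sets
\[
L_i(v)=\{x:u_i(x)<v_i\},\qquad P_i(v)=\Big\{x:\max_{y_i\in X_i}u_i(y_i,x_{-i})<v_i\Big\}\subseteq L_i(v).
\]
The set $P_i(v)$ of punishments is nonempty exactly when $v_i$ exceeds the minmax payoff $\underline v_i=\min_{x_{-i}}\max_{x_i}u_i(x)$.

\begin{definition}\label{def:balanced}
A trap of player $i$ at $v$ is a connected component of $L_i(v)$ that does not meet $P_i(v)$. The vector $v$ is balanced if there are profiles $z^1,\dots,z^m\in\bigcap_iL_i(v)$, not necessarily distinct, and signs $w_1,\dots,w_m\in\{-1,1\}$ such that
\[
\sum_{k=1}^m w_k=1\qquad\text{and}\qquad\sum_{k:\,z^k\in V}w_k=0\quad\text{for every trap $V$ of every player.}
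\]
\end{definition}

The simplest case is $m=1$: some profile pays everyone less than $v$ and lies in no trap. A balanced vector satisfies $v_i>\underline v_i$, since otherwise every component of $L_i(v)$ is a trap.

\begin{definition}
The game is $d$-rich if $N$ can be partitioned into four groups such that $\sum_{j\in B}d_j\ge d$ for each group $B$.
\end{definition}

Every game with $n\ge4d$ is $d$-rich. So is every finite game in which four players have more than $d$ actions each. If $n\ge4$, replacing $X_j$ by $X_j\times[0,1]^3$ for four players, with payoff-irrelevant new coordinates, makes the game $4$-rich and does not change which vectors are balanced.

\section{Mediators, triggers and traps}\label{sec:lemmas}

It is easier to design a mediator than a profile of conditional strategies. Our mediator has a state $\theta\in\Theta$ and recommends the profile $\gamma(\theta)$. On observing $x$, it revises the state to $h(\theta,x)$. The first lemma shows that four groups can do its job if the action of each group reveals the state.

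The state space $\Theta$ is a finite product of finite trees. Each tree carries a path metric, and $\Theta$ carries the maximum metric $\rho$, scaled to have diameter at most one. We use three standard facts.
\begin{itemize}
\item Any three points $a,b,c$ of a tree have a unique \textit{median}, which lies on all three geodesics between them and depends continuously on them. It is the point of the geodesic $[b,c]$ nearest to $a$. Medians in $\Theta$ are taken factor by factor.
\item A ball in a tree contains the geodesic between any two of its points.
\item $\Theta$ is an absolute retract: a continuous map into $\Theta$ from a closed subset of a metric space extends continuously to the whole space.
\end{itemize}

\begin{lemma}[Removing the mediator]\label{lem:mediator}
Let $N$ be partitioned into four groups. Let $\gamma:\Theta\to X$, $h:\Theta\times X\to\Theta$ and $\delta:\Theta\to[0,\infty)$ be continuous. Suppose that $\gamma_B=(\gamma_j)_{j\in B}$ is injective for each group $B$, and that $\delta(\theta)>0$ whenever $h(\theta,\gamma(\theta))\ne\theta$. Then there is a profile $s$ such that for every $i$ and every $x\in K_i(s)$, some $\theta\in\Theta$ satisfies
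\[
h(\theta,x)=\theta\qquad\text{and}\qquad|x_j-\gamma_j(\theta)|\le\delta(\theta)\quad\text{for all }j\ne i.
\]
If $s(x)=x$, the inequality also holds for $j=i$.
\end{lemma}

\begin{proof}
Each group will take the median of the states revealed by the other three, and move it slightly in the direction the mediator would choose. We first fix the size of this move. For $\eta\ge0$, let $\omega(\eta)$ be the supremum of
\[
\rho\Big(h\big(\mu,(\gamma_B(\mu),x_{-B})\big),\;h\big(\theta,(\gamma_B(\theta'),x_{-B})\big)\Big)
\]
over all groups $B$, all $x\in X$, and all states with $\rho(\mu,\theta)\le\eta$ and $\rho(\mu,\theta')\le\eta$. By uniform continuity, $\omega(\eta)\to\omega(0)=0$ as $\eta\to0$. For $t\in(0,1]$, consider the numbers $\eta\in(0,1]$ such that
\begin{gather}
\eta+\omega(\eta)<t/2,\label{eq:small1}\\
|\gamma(\theta')-\gamma(\theta)|\le\delta(\theta)\quad\text{whenever }\rho(\theta,\theta')\le\eta\text{ and }\rho\big(\theta,h(\theta,\gamma(\theta))\big)\ge t.\label{eq:small2}
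\end{gather}
On the compact set of states $\theta$ that occur in \eqref{eq:small2}, $\delta$ is bounded away from zero. So these numbers form a nonempty interval with left endpoint $0$, which grows with $t$. Let $\Lambda(t)$ be its midpoint and put $\lambda(t)=\int_0^t\Lambda$. Then $\lambda$ is continuous and strictly increasing, $\lambda(0)=0$, and $\eta=\lambda(t)\le\Lambda(t)$ satisfies \eqref{eq:small1} and \eqref{eq:small2} for $t>0$.

Extend $\gamma_B^{-1}$ to a continuous map $r_B:X_B\to\Theta$. For each group $B$ define
\[
\mu^B=\operatorname{median}\big(r_{B'}(x_{B'})\big)_{B'\ne B},\qquad
\tau^B=h\big(\mu^B,(\gamma_B(\mu^B),x_{-B})\big),\qquad t^B=\rho(\mu^B,\tau^B).
\]
Let $\theta^B$ be obtained by moving, in each factor, the fraction $\lambda(t^B)$ of the way from $\mu^B$ to $\tau^B$. For $j\in B$ put $s_j=\gamma_j(\theta^B)$. This is a continuous function of $x_{-B}$, so it is a conditional strategy.

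Fix $x\in K_i(s)$. Call the three groups that do not contain $i$ \textit{loyal}. For loyal $B$ we have $x_B=\gamma_B(\theta^B)$, and hence $r_B(x_B)=\theta^B$. Let $t$ be the largest of the three loyal $t^B$ and let $\eta=\lambda(t)$. Let $\theta$ be the median of the three loyal $\theta^B$, and let $\tau=h(\theta,x)$.

Let $B,B',B''$ be the loyal groups in any order. In each factor, $\mu^B$ lies on $[\theta^{B'},\theta^{B''}]$, whatever the fourth group does. Also $\rho(\theta^B,\mu^B)\le\eta$. Since the median is the nearest point of this geodesic, $\rho(\theta^B,\theta)\le\eta$. This holds for all three loyal groups, and balls contain geodesics, so $\rho(\mu^B,\theta)\le\eta$. The definition of $\omega$ now gives $\rho(\tau^B,\tau)\le\omega(\eta)$.

We claim that $t=0$. If $t>0$, then \eqref{eq:small1} yields
\[
\rho(\theta,\tau)\ge t-\eta-\omega(\eta)>\eta+\omega(\eta).
\]
Work in a factor in which $\rho(\theta,\tau)$ is attained, and write $\rho'$ for its metric. Choose $\xi\in[\theta,\tau]$ outside both the closed $\eta$-ball around $\theta$ and the closed $\omega(\eta)$-ball around $\tau$. The point $\xi$ separates these balls. So for loyal $B$, the geodesic $[\mu^B,\tau^B]$ passes through $\xi$, and $t^B>0$. Its initial part $[\mu^B,\theta^B]$ has positive length and stays in the first ball, so it ends before $\xi$. Therefore
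\[
\rho'(\theta^B,\xi)<\rho'(\mu^B,\xi)\le\max\{\rho'(\theta^{B'},\xi),\rho'(\theta^{B''},\xi)\}.
\]
This is impossible for the loyal group whose $\theta^B$ is farthest from $\xi$, which proves the claim.

Thus $\eta=0$, and $\theta=\theta^B=\mu^B=\tau^B=\tau$ for loyal $B$. In particular $h(\theta,x)=\theta$ and $x_B=\gamma_B(\theta)$. For the group $C$ that contains $i$, it follows that $\mu^C=\theta$ and $\tau^C=h(\theta,\gamma(\theta))$. If $t^C=0$ then $\theta^C=\theta$, and otherwise \eqref{eq:small2} applies with $t^C$ in place of $t$. In both cases $|\gamma(\theta^C)-\gamma(\theta)|\le\delta(\theta)$. This gives the required inequality for every $j\in C$ with $x_j=s_j(x_{-j})$.
\end{proof}

The second lemma is a continuous form of the trigger strategy. It adds one fixed point without creating any other opportunity for a deviator.

\begin{lemma}[Trigger]\label{lem:trigger}
Let $n\ge4$, and suppose that $K_i(s)\subseteq O_i$ for all $i$, where each $O_i$ is open. For every $\bar x\in X$ there is a profile $s'$ with $s'(\bar x)=\bar x$ and $K_i(s')\subseteq O_i\cup\{\bar x\}$ for all $i$.
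\end{lemma}

\begin{proof}
By Remark~\ref{rem:stable}, we may take each $s_j$ to be polynomial with values in the interior of $X_j$, and then add a small constant vector $c_j$ to it. For almost all choices of these constants the following hold.
\begin{itemize}
\item[(a)] $q_j:=s_j(\bar x_{-j})\ne\bar x_j$ for all $j$.
\item[(b)] For distinct $j,k,l$, no profile $x=(y,\bar x_{-j})$ with $y\in[\bar x_j,q_j]$ satisfies both $x_k=s_k(x_{-k})$ and $x_l=s_l(x_{-l})$.
\end{itemize}
Indeed, given $c_j$, the pairs $(c_k,c_l)$ that violate (b) lie on a smooth curve in a space of dimension at least two. For integers $M\ge1$ define
\[
s^M_j(x_{-j})=\bar x_j+\alpha_j\,\big(s_j(x_{-j})-\bar x_j\big),\qquad\alpha_j=\min\{1,M|x_{-j}-\bar x_{-j}|\}.
\]
Then $s^M(\bar x)=\bar x$. We show that $K_i(s^M)\subseteq K_i(s)\cup\{\bar x\}$ for all large $M$.

Suppose instead that $x^M\in K_i(s^M)\setminus(K_i(s)\cup\{\bar x\})$ for infinitely many $M$. At $x^M$, some $j\ne i$ has $\alpha_j<1$. Along a subsequence, $j$ is fixed and $x^M\to(y,\bar x_{-j})$ with $y\in[\bar x_j,q_j]$. If $y\ne\bar x_j$, then two players $k,l\notin\{i,j\}$ have $\alpha_k=\alpha_l=1$ for large $M$, and the limit violates (b). Hence $x^M\to\bar x$.

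By (a), there is $c>0$ such that $|x^M_k-\bar x_k|\ge c\,\alpha_k$ for all $k\ne i$ and large $M$. So $\alpha_k<1$ eventually, and $|x^M_k-\bar x_k|\ge cM|x^M_{-k}-\bar x_{-k}|$. Taking the maximum over two such players gives $|x^M-\bar x|\ge cM|x^M-\bar x|$. For $cM>1$ this contradicts $x^M\ne\bar x$.
\end{proof}

The third lemma uses the fixed point index \citep{Dold}. This is an integer $\ind(g,O)$, defined when $g:X\to X$ is continuous, $O\subseteq X$ is open, and the fixed points of $g$ in $O$ form a compact set. It equals one for $O=X$, and zero if $O$ contains no fixed point. It is additive over finitely many disjoint open subsets of $O$ that cover the fixed points in $O$. It is constant along a homotopy whose fixed points in $O$ stay in a compact subset of $O$.

\begin{lemma}[Traps]\label{lem:trap}
Let $G$ be quasiconcave and suppose that $K_i(s)\subseteq L_i(v)$. Then $\ind(s,V)=0$ for every trap $V$ of player $i$ at $v$.
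\end{lemma}

\begin{proof}
The set $C=K_i(s)\cap V$ is compact, because $V$ is closed in $L_i(v)$. We may assume that it is nonempty. Let $c=\max_Cu_i<v_i$. Since $V$ is a trap, the open sets $\{x:u_i(y,x_{-i})>c\}$, $y\in X_i$, cover $C$. Take a finite subcover, add the set $X\setminus C$ with an arbitrary action $y$, and average the corresponding actions by a partition of unity. This gives a continuous $b:X\to X_i$. By quasiconcavity, $u_i(b(x),x_{-i})>c$ on $C$, so $b(x)\ne x_i$ on $C$.

Consider the homotopy $((1-t)s_i+tb,\,s_{-i})$, $t\in[0,1]$. Its fixed points lie in $K_i(s)$, so those in $V$ lie in $C$. At $t=1$ there are none in $V$.
\end{proof}

\section{Results}\label{sec:results}

Write $\mathbf 1=(1,\dots,1)$. In both theorems of this section, the ``only if'' statements do not use richness.

\begin{theorem}[$n$-player Folk theorem]\label{thm:folk}
Let $G$ be quasiconcave and $4$-rich.
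\begin{itemize}
\item[(i)] There is a profile $s$ with $K_i(s)\subseteq L_i(v)$ for all $i$ if and only if $v$ is balanced.
\item[(ii)] A profile $\bar x$ is approximately supportable if and only if $u(\bar x)+\varepsilon\mathbf 1$ is balanced for every $\varepsilon>0$.
\item[(iii)] If $u(\bar x)$ is balanced, then $\bar x$ is supportable.
\end{itemize}
\end{theorem}

\begin{proof}
Part (iii) and the ``if'' in (ii) follow from (i) and Lemma~\ref{lem:trigger}. The ``only if'' in (ii) follows by applying (i) to an $\varepsilon/2$-equilibrium. So it suffices to prove (i).

Suppose that $s$ exists. Its fixed points lie in finitely many components $Q$ of $\bigcap_iL_i(v)$. From each such $Q$ take $|\ind(s,Q)|$ copies of one point, with the sign of $\ind(s,Q)$. The signs sum to $\ind(s,X)=1$. Each $Q$ is either contained in a given trap $V$ or disjoint from it. So the signs in $V$ sum to $\ind(s,V)$, which is zero by Lemma~\ref{lem:trap}. Hence $v$ is balanced.

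Conversely, let $z^k$ and $w_k$ be as in Definition~\ref{def:balanced}. We construct a mediator with one stationary state of index $w_k$ for each $k$. As player $i$ departs from her recommendation, the states in her traps cancel and the others move to punishments.

\textit{Step 1: the states.} Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let
\[
f(\zeta,t)=\Big(\prod_{k:\,w_k=1}(\zeta-k)\prod_{k:\,w_k=-1}(\bar\zeta-k),\;t\Big).
\]
The zeros of $f$ are the collinear points $\theta^k=(k,0)$, $k=1,\dots,m$, and the local degree at $\theta^k$ is $w_k$. Since $\sum_kw_k=1$, at $\theta=(\zeta,t)$ we have
\[
f(\theta)\cdot\theta=|\zeta|^{m+1}+t^2+O(1+|\zeta|^m),
\]
which is positive for large $\theta$.

Consider the pairs $(i,V)$ in which $V$ is a component of $L_i(v)$ that contains some $z^k$. Give each pair its own open half-plane bounded by the real axis, and choose a point $c_{iV}$ in it. Let $\Gamma_{iV}$ be the union of the segments from $c_{iV}$ to the points $\theta^k$ with $z^k\in V$. These stars meet only at the points $\theta^k$, and their union is a finite graph $\Gamma$. For fixed $i$, they are disjoint and cover all the $\theta^k$. Let $\Theta=[-R,R]^3$, with $R$ so large that $\Gamma$ lies in the interior and $f(\theta)\cdot\theta>0$ on the boundary.

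\textit{Step 2: the recommendations.} Each $V$ is path connected. So there is a continuous $\gamma:\Gamma\to X$, sending $\theta^k$ to $z^k$, such that
\begin{equation}\label{eq:gamma}
\gamma(\Gamma_{iV})\subseteq V,\qquad\text{and}\qquad\gamma(c_{iV})\in P_i(v)\ \text{ if $V$ is not a trap.}
\end{equation}
From now on we only need \eqref{eq:gamma}, which survives small perturbations of $\gamma$. For a group $B$, identify the interior of $X_B$ with $\mathbb R^d$, $d\ge4$, by a homeomorphism. By general position, we may assume that $\gamma_B$ is a piecewise linear embedding of $\Gamma$ in this $\mathbb R^d$. Any two piecewise linear embeddings of a finite graph in $\mathbb R^d$, $d\ge4$, differ by a homeomorphism of $\mathbb R^d$ \citep{Gugenheim,BK}. Applying this to $\gamma_B$ and the inclusion $\Gamma\subset\mathbb R^3\subset\mathbb R^d$ extends $\gamma_B$ to a continuous injection $\Theta\to X_B$. Do this for all four groups.

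\textit{Step 3: the revision rule.} Let $D_{iV}$ be the closed Euclidean $\eta$-neighbourhood of $\Gamma_{iV}$. Take $\eta$ so small that these sets lie in the interior of $\Theta$, are disjoint for fixed $i$, and satisfy $\gamma(D_{iV})\subseteq V$. Each $D_{iV}$ is a finite union of convex bodies with $c_{iV}$ in their interiors, so it is radially homeomorphic to a ball centred at $c_{iV}$. On its boundary, $f$ has no zero and has degree $\sum_{k:\,z^k\in V}w_k$.

Define a continuous $f^i:\Theta\to\mathbb R^3$ by changing $f$ only in the interiors of the sets $D_{iV}$ of player $i$. If $V$ is a trap, the degree is zero, so by Hopf's theorem the boundary values extend over $D_{iV}$ without zeros. If $V$ is not a trap, put $f^i(c_{iV}+r(y-c_{iV}))=rf(y)$ for $y\in\partial D_{iV}$ and $r\in[0,1]$. The only zeros of $f^i$ are then the points $c_{iV}$ for which $V$ is not a trap.

Choose a constant $\delta>0$ such that, for all pairs $(i,V)$, every profile within $2\delta$ of $\gamma(D_{iV})$ is in $L_i(v)$ and, if $V$ is not a trap, every profile within $\delta$ of $\gamma(c_{iV})$ is in $P_i(v)$. Put
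\[
\beta_j(\theta,x)=\min\Big\{1,\Big(\frac{|x_j-\gamma_j(\theta)|}{\delta}-1\Big)^{+}\Big\},\qquad
F(\theta,x)=f(\theta)+\sum_{j\in N}\beta_j(\theta,x)\big(f^j(\theta)-f(\theta)\big).
\]
Let $h(\theta,x)$ be the Euclidean projection of $\theta-F(\theta,x)$ on $\Theta$. If $h(\theta,x)=\theta$, then $F(\theta,x)\cdot\theta\le0$, because $0\in\Theta$. Since $F=f$ on the boundary, $\theta$ must be interior, and so $F(\theta,x)=0$.

\textit{Step 4: the strategies.} Let $s$ be given by Lemma~\ref{lem:mediator}. Take $x\in K_i(s)$ and the corresponding $\theta$. Then $\beta_j=0$ for $j\ne i$, so $(1-\beta_i)f(\theta)+\beta_if^i(\theta)=0$. Outside the sets $D_{iV}$ we have $f^i=f\ne0$, so $\theta\in D_{iV}$ for some $V$. If $\beta_i<1$, then $|x-\gamma(\theta)|\le2\delta$, so $x\in L_i(v)$. If $\beta_i=1$, then $\theta=c_{iV}$ and $V$ is not a trap. Hence $(\gamma_i(\theta),x_{-i})\in P_i(v)$, and again $x\in L_i(v)$.
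\end{proof}

The equilibria just constructed may have several fixed points. The next theorem describes what can be achieved when the equilibrium commitments determine the outcome alone.

\begin{theorem}[Unique agreement]\label{thm:unique}
Let $G$ be quasiconcave and $3$-rich, and let $\bar x\in X$.
\begin{itemize}
\item[(i)] The profile $\bar x$ is approximately supportable with a unique fixed point if and only if, for every $i$, the connected component of $\bar x$ in $\{x:u_i(x)\le u_i(\bar x)\}$ contains a profile at which $i$ plays a best reply.
\item[(ii)] Suppose that for every $i$ who does not play a best reply at $\bar x$, there is a path from $\bar x$ to a profile at which she does, along which $u_i<u_i(\bar x)$ except at the start. Then $\bar x$ is supportable with a unique fixed point.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with the ``only if'' in (i). Fix $i$ and $\varepsilon>0$. Let $v=u(\bar x)+\varepsilon\mathbf 1$, and let $V_\varepsilon$ be the component of $\bar x$ in $L_i(v)$. If $s$ is an $\varepsilon/2$-equilibrium whose only fixed point is $\bar x$, then $\ind(s,V_\varepsilon)=1$. By Lemma~\ref{lem:trap}, $V_\varepsilon$ contains some $x\in P_i(v)$. It then contains $X_i\times\{x_{-i}\}$, and so meets the compact set of profiles at which $i$ plays a best reply. The closures of the sets $V_\varepsilon$ are nested, compact and connected. Their intersection is therefore connected and meets that compact set. It also contains $\bar x$ and lies in $\{u_i\le u_i(\bar x)\}$.

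The other two statements have a common proof. For (i), let $v=u(\bar x)+\varepsilon\mathbf 1$ and $I=N$. For (ii), let $v=u(\bar x)$ and let $I$ be the set of players who do not play a best reply at $\bar x$. If $I$ is empty, constant strategies suffice. In both cases, each $i\in I$ has a path $p^i:[0,1]\to X$ with
\begin{equation}\label{eq:paths}
p^i(0)=\bar x,\qquad p^i((0,1])\subseteq L_i(v),\qquad p^i(1)\in P_i(v).
\end{equation}
Let $\Theta$ be the star with points $(i,t)$, $i\in I$, $t\in[0,1]$, where all points $(i,0)$ are identified with a centre $o$. Put $\gamma(i,t)=p^i(t)$.

We first make each $\gamma_B$ injective. Cut each leg into countably many edges that accumulate only at $o$, and make $\gamma$ affine on each edge. Then perturb the images of the vertices one at a time, by amounts tending to zero. If the subdivision is fine enough and the perturbations are small enough, continuity and \eqref{eq:paths} are preserved. Each $X_B$ has dimension at least three. So, by avoiding finitely many proper affine subspaces at each step, we can ensure that any four points among $\bar x_B$ and the $B$-coordinates of the vertices are affinely independent. Then the images of two edges under $\gamma_B$ meet only at a common vertex, and none contains $\bar x_B$. Thus $\gamma_B$ is injective.

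Choose a continuous, strictly increasing function $\delta$ on $[0,1]$ with $\delta(0)=0$, such that for every $i\in I$:
\begin{itemize}
\item for $t>0$, all profiles within $2\delta(t)$ of $\gamma(i,t)$ are in $L_i(v)$;
\item all profiles within $\delta(1)$ of $\gamma(i,1)$ are in $P_i(v)$.
\end{itemize}
It is constructed like $\lambda$ in Lemma~\ref{lem:mediator}, since $\gamma(\{i\}\times[t,1])$ is a compact subset of $L_i(v)$ for each $t>0$. Write $\delta(\theta)=\delta(t)$ for $\theta=(i,t)$, and measure the departure of player $i\in I$ by
\[
e_i(\theta,x)=\big(|x_i-\gamma_i(\theta)|-\delta(\theta)\big)^+.
\]
Where $e_j=0$ for all $j\in I\setminus\{i\}$, define
\[
h(\theta,x)=\Big(i,\;\delta^{-1}\big(\min\{e_i(\theta,x),\delta(1)\}\big)\Big).
\]
These definitions agree where their closed domains overlap, since there they all give $o$. Extend $h$ continuously to $\Theta\times X$. We have $h(\theta,\gamma(\theta))=o$ for all $\theta$, and $\delta(\theta)>0$ for $\theta\ne o$. So Lemma~\ref{lem:mediator} provides a profile $s$.

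Take $x\in K_i(s)$ and the corresponding $\theta$. If $i\notin I$, all $e_j$ vanish. Then $\theta=o$ and $x_{-i}=\bar x_{-i}$, so $i$ does not gain. If $i\in I$, then $\theta=(i,t)$ with $\delta(t)=\min\{e_i,\delta(1)\}$. For $t<1$ this gives $e_i=\delta(t)$ and $|x-\gamma(i,t)|\le2\delta(t)$. Hence $x=\bar x$ if $t=0$, and $x\in L_i(v)$ if $0<t<1$. For $t=1$ we have $(\gamma_i(\theta),x_{-i})\in P_i(v)$, so $x\in L_i(v)$. In every case $u_i(x)\le v_i$.

Finally, if $s(x)=x$, then all $e_j$ vanish, so $\theta=o$ and $x=\bar x$. By Brouwer's theorem $s$ has a fixed point, which must therefore be $\bar x$.
\end{proof}

\begin{corollary}[Minmax thresholds]\label{cor:minmax}
Let $G$ be quasiconcave and $3$-rich. Suppose that for each $i$, either all sets $\{u_i\le c\}$ are connected, or there is $q_{-i}\in X_{-i}$ such that $u_i(x_i,(1-t)x_{-i}+tq_{-i})$ is nonincreasing in $t\in[0,1]$ for every $x$. Then $\bar x$ is approximately supportable with a unique fixed point if and only if $u_i(\bar x)\ge\underline v_i$ for all $i$.
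\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:unique}(i). The smallest payoff of $i$ at a profile where she plays a best reply is $\underline v_i$. This gives necessity, and sufficiency in the first case. In the second case, move the other players from $\bar x_{-i}$ to $q_{-i}$, and then move $i$ to a best reply. Her payoff does not rise during the first move. During the second it is at most $\max_{y}u_i(y,q_{-i})=\underline v_i$.
\end{proof}

The first case covers finite games with additively separable payoffs. The second covers Cournot games with decreasing inverse demand, where $q_{-i}$ is full capacity, and public good games, where $q_{-i}$ is zero contribution.

\section{Counterexamples}\label{sec:examples}

In this section every player has the pure actions $\{0,1,\dots,r\}$, where $r\ge4$ is arbitrary, and $\bar a=(0,\dots,0)$. We use the following observation for $n\ge4$. Let $E$ and $E'$ be sets of pure profiles such that each of players 3 and 4 uses disjoint sets of actions in $E$ and in $E'$. Under any mixed profile, their probabilities satisfy $\sqrt\pi+\sqrt{\pi'}\le1$ by the Cauchy--Schwarz inequality. Hence $\pi+\pi'\le\max\{\sqrt\pi,\sqrt{\pi'}\}$, and
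\begin{equation}\label{eq:cs}
\pi+\pi'>0.8\quad\text{implies that exactly one of $\pi,\pi'$ exceeds }1/2.
\end{equation}

\begin{remark}
For every $n\ge4$, there is a finite $n$-person game with a Pareto optimal and strictly individually rational profile that is not approximately supportable.
\end{remark}

Let everyone receive $1$ at $\bar a$. Elsewhere, player $i\in\{1,2\}$ receives $0$ if $a_3=a_4=i$ and $10$ otherwise, and all other players receive $0$. All minmax payoffs are zero. The profile $\bar a$ is Pareto optimal because it is the unique maximizer of $u_3$.

Let $v=u(\bar a)+\mathbf 1=(2,\dots,2)$. Write $\pi_0$ for the probability of $\bar a$, and $\pi_i$ for that of $a_3=a_4=i$. By \eqref{eq:cs}, for $i=1,2$ the set $L_i(v)$ is covered by the disjoint open sets $\{\pi_0>1/2\}$ and $\{\pi_i>1/2\}$. Since $\pi_1+\pi_2\le1$, we get $L_1(v)\cap L_2(v)\subseteq\{\pi_0>1/2\}$. Where $\pi_0>1/2$, player 1 obtains $10(1-\pi_1)>5$ by playing action $1$. So every point of $\bigcap_iL_i(v)$ lies in a trap of player 1, and $v$ is not balanced.

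\begin{remark}
Negative signs cannot be omitted from Definition~\ref{def:balanced}.
\end{remark}

Let $n=4$, $u_3=u_4=0$ and $v=(2,2,2,2)$. For $\{i,j\}=\{1,2\}$, player $i$ receives $0$ on the sets
\[
T_i=\{a:a_i=0\text{ and }a_3,a_4\in\{i,3\}\},\qquad E_i=\{a:a_3=a_4=j\},
\]
and $10$ elsewhere. As above, \eqref{eq:cs} shows that a point of $L_i(v)$ lies in a trap of $i$ unless $E_i$ has probability above $1/2$. The sets $E_1$ and $E_2$ are disjoint, so $m=1$ is impossible. Now take $z^k=(0,0,k,k)$ for $k=1,2,3$, with signs $1,1,-1$. For player $i\in\{1,2\}$, the segment from $z^i$ to $z^3$ lies in $L_i(v)$, and $z^j\in P_i(v)$. Players 3 and 4 have no traps. So $v$ is balanced.

\begin{remark}
Theorems~\ref{thm:folk} and~\ref{thm:unique} fail with three players, however many actions they have.
\end{remark}

Let $n=3$, and let everyone receive $1$ at $\bar a$. For $\{i,j\}=\{1,2\}$, player $i$ receives $10$ if $a_i=1$ and $(a_j,a_3)\ne(1,i)$. All other payoffs are $0$. Player 3 plays a best reply at $\bar a$. For $i\in\{1,2\}$, keeping $a_i=0$ and moving the others linearly to $(a_j,a_3)=(1,i)$ gives the path required in Theorem~\ref{thm:unique}(ii). Moreover, $u(\bar a)$ is balanced by the single profile $(0,0,1)$. The segments from it to $(0,1,1)$, $(1,0,2)$ and $(1,1,1)$ give payoff zero to players 1, 2 and 3 respectively, and end in their punishments.

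Suppose that $s$ is a robust conditional $1$-equilibrium with outcome $\bar a$. Write $x_i(a)$ for the probability of action $a$, and let $C_i=\{x_i:x_i(1)\ge2/3\}$ for $i=1,2$. If $x\in K_i(s)$ and $x_i\in C_i$, then $u_i(x)\le2$ gives
\begin{equation}\label{eq:three}
x_j(1)\,x_3(i)\ge0.7.
\end{equation}
Let $\Pi_i$ be the projection on $C_i$. By Brouwer's theorem, there are $x_1,x_2$ with
\[
x_1=s_1\big(\Pi_2x_2,\,s_3(x_1,\Pi_2x_2)\big),\qquad x_2=s_2\big(\Pi_1x_1,\,s_3(\Pi_1x_1,x_2)\big).
\]
The second equation says that $(\Pi_1x_1,x_2,s_3(\Pi_1x_1,x_2))\in K_1(s)$. So $x_2\in C_2$ by \eqref{eq:three}, and symmetrically $x_1\in C_1$. With $x_3=s_3(x_1,x_2)$, we therefore have $x\in K_1(s)\cap K_2(s)$. Now \eqref{eq:three} gives $x_3(1)\ge0.7$ and $x_3(2)\ge0.7$, which is impossible. Thus $\bar a$ is not approximately supportable.

\section{Extension to general utility functions}\label{sec:general}

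If a game with $n\ge4$ has a Nash equilibrium $z\in X$, then Lemma~\ref{lem:trigger}, applied to constant strategies, approximately supports every profile that weakly Pareto dominates $z$. Without quasiconcavity there may be no such $z$. For interval action sets we can find a substitute. The proof uses a second way of removing the mediator, which needs six players and no richness.

\begin{theorem}[Existence and efficiency]\label{thm:general}
Let $n\ge6$, let $X_i=[0,1]$ for all $i$, and let the $u_i$ be arbitrary continuous functions. There is $z\in X$ such that every $\bar x$ with $u_i(\bar x)\ge u_i(z)$ for all $i$ is approximately supportable, and is supportable if all these inequalities are strict. In particular, some Pareto optimal profile is approximately supportable.
\end{theorem}

\begin{proof}
\textit{Step 1: the profile $z$.} Let $M_i$ be the set of $x$ such that, for every $c>u_i(x)$, the component of $x$ in $\{u_i<c\}$ meets both faces $\{x_i=0\}$ and $\{x_i=1\}$. This set is closed, because those components are open. A path between the two faces meets $M_i$ at any point where $u_i$ is largest along it. So $M_i$ is nonempty, and no component of $X\setminus M_i$ meets both faces.

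Let $\phi_i(x)=\operatorname{dist}(x,M_i)$ on the components of $X\setminus M_i$ that meet $\{x_i=1\}$, and $\phi_i(x)=-\operatorname{dist}(x,M_i)$ elsewhere. Then $\phi_i$ is continuous, nonpositive on $\{x_i=0\}$ and nonnegative on $\{x_i=1\}$. By the Poincar\'e--Miranda theorem, such functions have a common zero $z$. Thus $z\in\bigcap_iM_i$.

Fix $v$ with $v_i>u_i(z)$ for all $i$. We construct a profile $s$ with $K_i(s)\subseteq L_i(v)$ for all $i$. The theorem then follows from Lemma~\ref{lem:trigger}, with $v=u(\bar x)+\varepsilon\mathbf 1$ or $v=u(\bar x)$. For its last sentence, let $\bar x$ maximize $\sum_iu_i$ subject to $u(\bar x)\ge u(z)$.

\textit{Step 2: a mediator.} Let $\Theta$ be the star with $2n$ legs, with points $(i,\pm,t)$, $t\in[0,1]$, and centre $o$ at $t=0$. Since $z\in\bigcap_iM_i$, there is a continuous $\gamma:\Theta\to X$ with $\gamma(o)=z$ that maps the legs $(i,+)$ and $(i,-)$ to paths in $L_i(v)$ ending on $\{x_i=1\}$ and $\{x_i=0\}$ respectively. Replace $\gamma$ by a close piecewise linear approximation in general position, so that any three of its coordinates define an injective map. The legs of $i$ still map into $L_i(v)$. The short segment $J_{i,\pm}$ that joins $\gamma(i,\pm,1)$ to the corresponding face, parallel to axis $i$, also lies in $L_i(v)$. Choose $\delta>0$ such that, for every $i$, all profiles within $\delta$ of the images of her legs are in $L_i(v)$.

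Let $Y_i=\{x:x_{-i}=\gamma_{-i}(\theta)\text{ for some }\theta\}$. A point $x\in\bigcup_iY_i$ determines this state $\theta(x)$ uniquely, since the images of two candidates agree in at least $n-2\ge3$ coordinates. By compactness, $\theta(x)$ is continuous. For $x\in Y_i$, put $e=x_i-\gamma_i(\theta(x))$ and
\[
h(x)=\big(i,\;\sign e,\;\min\{1,|e|/\delta\}\big),
\]
with $h(x)=o$ if $e=0$. If $x\in Y_i\cap Y_k$ with $i\ne k$, then $x=\gamma(\theta(x))$ and both definitions give $o$. Extend $h$ continuously to $X$, and let $g=\gamma\circ h$.

If $x\in K_i(g)$, then $x\in Y_i$ and $\theta(x)=h(x)$, so $\theta(x)$ lies on a leg of $i$. Either $|e|<\delta$, or $\theta(x)=(i,\sign e,1)$ and $x\in J_{i,\sign e}$. Hence $K_i(g)\subseteq L_i(v)$.

\textit{Step 3: removing the dependence on one's own action.} Suppose that $K_i(g)\subseteq L_i(v)$ for all $i$, and that $g_l$ does not depend on $x_l$ for $l<j$. We achieve the same for $l=j$. By Remark~\ref{rem:stable}, we may replace each $g_l$ by a polynomial in the same variables with values in $(0,1)$. We may then add $a_l+b_lx_j$ to $g_l$ for each $l\ne j$, where $(a,b)\in\mathbb R^{2n-2}$ is small. For $i\ne j$ let
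\[
Z_i=\{x\in X:x_l=g_l(x)\text{ for all }l\notin\{i,j\}\},\qquad Z=\bigcup_{i\ne j}Z_i.
\]

Fix $i,k\ne j$, possibly equal. The pairs $x,x'\in\mathbb R^n$ with $x_{-j}=x'_{-j}$ and $x_j\ne x_j'$ form a manifold of dimension $n+1$. For such a pair, the equations of $Z_i$ at $x$ and of $Z_k$ at $x'$ are $2n-4$ affine conditions on $(a,b)$. They are linearly independent because $x_j\ne x'_j$. So the solutions $(x,x',a,b)$ form a smooth manifold of dimension $n+3$. Since $n\ge6$, we have $n+3<2n-2$, and the projection of this manifold on the parameters has measure zero.

We can therefore choose $(a,b)$ so that $x\mapsto x_{-j}$ is injective on the compact set $Z$. By Tietze's theorem, there is a continuous $s_j:X_{-j}\to[0,1]$ with $s_j(x_{-j})=g_j(x)$ for all $x\in Z$. Replace $g_j$ by $s_j$. The set $K_j(g)$ does not involve $g_j$. For $i\ne j$, the set $K_i(g)=\{x\in Z_i:x_j=g_j(x)\}$ is also unchanged. Doing this for $j=1,\dots,n$ gives the required profile $s$.
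\end{proof}

\begin{remark}
With two players and interval action sets, a robust conditional $\varepsilon$-equilibrium need not exist.
\end{remark}

Let $X_1=X_2=[-1,1]$, $p(y)=2y^3-y$ and $u_1=-u_2=|x_1-p(x_2)|$. Suppose that $s$ is an $\varepsilon$-equilibrium with outcome $\bar x$, where $\varepsilon<1/8$. The equation $s_1(x_2)=p(x_2)$ has a solution, so player 2 can obtain zero and $u_1(\bar x)\le\varepsilon$. Hence $|x_1-p(s_2(x_1))|\le2\varepsilon<1/4$ for all $x_1$. It follows that $s_2(-1)<-1/2$ and $s_2(1)>1/2$. So there are $y<y'$ with $s_2(y)=-1/2$ and $s_2(y')=1/2$. But $p(-1/2)=1/4$ and $p(1/2)=-1/4$ force $y>0>y'$, a contradiction. We do not know whether Theorem~\ref{thm:general} holds for three, four or five players.

\end{document}
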